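# Depth Pays Only with Shared Gates: Recovery Thresholds for $D$-Gating

Claude

*Autonomous unpublished manuscript*

## Abstract

$D$-Gating multiplies each group of weights by $D-1$ scalar gates and trains all factors with weight decay. Its local minima are those of an $L_{2,2/D}$ penalty, but this does not determine which one training finds. We study how the depth $D$ affects exact recovery by gradient flow. If every weight has its own gates, depth has no effect: from zero primary weights, the flow converges to a vector of minimal $\ell_1$ norm among those with the same predictions. If gates are shared, even by two weights, each additional gate helps. For a class of Gaussian designs with $J$ groups and condition number $\chi$ on the support, recovery takes $\chi/J^{D-2}$ samples, up to logarithmic terms. We prove both the upper and the lower bound. Consequently, for every $D\ge3$ there are problems that $D$-Gating solves from $O(\log J)$ samples and on which all smaller depths fail with almost $J$ samples. The penalty does not explain this gain, since its global minimizer needs polynomially many samples on the same problems.

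## 1 Introduction

Kolb, Frost, Bischl and Rügamer [1] introduced $D$-Gating as a differentiable route to structured sparsity. They prove that its local minima match those of the group penalty $L_{2,2/D}$, which is the group lasso for $D=2$. In their experiments, $D=3,4$ usually outperform $D=2$, and they attribute this to the non-convexity of the induced penalty.

For $D\ge3$, however, the penalized problem can have exponentially many local minima. The estimator actually computed is the one reached from the prescribed initialization, in which all gates equal one. This leads to our question.

> **Research question:** Which sparse signals does $D$-Gating recover that $(D-1)$-Gating does not, and does it matter that the gates are shared within groups?

### 1.1 Related literature

**Unshared factorizations.** Without weight decay, deep diagonal networks approach minimum $\ell_1$ norm interpolants as the initialization vanishes [2, 3]. With weight decay, they induce an $\ell_{2/D}$ penalty [4]. Jacobs, Zhou and Burkholz [5] describe regularized training by time-dependent mirror flows and characterize the limit when regularization is eventually switched off. Our Theorem 1 treats constant weight decay. Its short proof combines the bounded mirror map of [2] with an exponential rescaling in the spirit of [6].

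**Shared gates.** The closest work is by Li, Nguyen, Hegde and Wong [7]. They show that the parametrization $w_j=u_j^2v_j$ does not give a mirror flow. They also prove recovery from small initialization with early stopping, using weight normalization for non-orthogonal designs. Their guarantees require nearly orthonormal, incoherent groups and do not compare depths. The sensitivity of the group lasso to correlation within groups is known [8, 9].

**Small weight decay.** Boursier, Pesme and Dragomir [10] show that training with small weight decay first interpolates, then drifts along the interpolation manifold, and is trapped by strict local minima of the norm. We use this framework and reprove the special case we need with explicit bounds. Our task is to determine where the drift ends.

### 1.2 Our contributions

Theorem 1 shows that unshared gates never improve on basis pursuit. Our main results, Theorems 2 and 3, locate the recovery threshold for shared gates at every depth, up to a factor $\log^{D-1}J$. The table summarizes the results for $J$ correlated pairs of features (Section 4) and $C\log J\le n\le cJ$ samples.

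| Estimator | Outcome |
|---|---|
| Group lasso and $2$-Gating | fails if $n\le c\chi$ |
| Unshared gates, any fixed depth | fails if $n\le c\chi$ |
| Global minimizer of the $L_{2,2/D}$ problem | fails if $n\le c\chi^{1/(D-1)}$ |
| $D$-Gating, $D\ge3$ | fails if $n\le c\chi/J^{D-2}$ |
| $D$-Gating, $D\ge3$ | succeeds if $n\ge C\chi\log^{D-1}(J)/J^{D-2}$ |

## 2 Problem statement

### 2.1 Model and training

Let $X=[X_1,\dots,X_J]\in\mathbb R^{n\times p}$ and $y=Xw^*$. Let $S$ be the nonempty set of groups with $w_j^*\ne0$, and $N$ its complement. Unlabelled norms are Euclidean or operator norms. As in [1], write $w_j=\omega_j\prod_{d=1}^{D-1}\gamma_{j,d}$ and, for $\lambda>0$,
$$
\mathcal L(\omega,\Gamma)=\tfrac12\|y-Xw\|^2+\tfrac\lambda D\big(\|\omega\|^2+\|\Gamma\|_F^2\big).
$$
By the AM–GM inequality,
$$
\mathcal L(\omega,\Gamma)\ge\mathcal L_w(w):=\tfrac12\|y-Xw\|^2+\lambda\mathcal R_w(w),\qquad \mathcal R_w(w):=\sum_j\|w_j\|^{2/D}.
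$$

We run gradient flow on $\mathcal L$ from $\gamma_{j,d}(0)=1$ and $\|\omega_j(0)\|<1$. By symmetry, the gates of group $j$ keep a common value $\gamma_j$. With $r=y-Xw$,
$$
\dot\omega_j=\gamma_j^{D-1}X_j^\top r-\tfrac{2\lambda}D\omega_j,\qquad
\dot\gamma_j=\gamma_j^{D-2}\omega_j^\top X_j^\top r-\tfrac{2\lambda}D\gamma_j. \tag{1}
$$
Since $\mathcal L$ is a coercive polynomial, the flow converges to a stationary point [11]. Let $\hat w_\lambda$ be the limiting effective weight. We say that $D$-Gating *recovers* $w^*$ if $\hat w_\lambda\to w^*$ as $\lambda\downarrow0$.

### 2.2 Correlated designs

For the results on shared gates, groups have size at most $m$, and the rows of $\sqrt nX$ are independent $\mathcal N(0,\Sigma)$ vectors. Fix $\rho\in(0,1]$.

**(A1)** $\Sigma=\operatorname{diag}(\Sigma_S,\Sigma_N)$, with $\|\Sigma\|\le1/\rho$, $\operatorname{tr}\Sigma_N\ge\rho J$ and $\chi:=1/\lambda_{\min}(\Sigma_S)<\infty$.

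**(A2)** $\|w^*\|\le1/\rho$. For each $j\in S$, the matrix $\Sigma$ has a unit eigenvector $h_j$ supported on group $j$, with eigenvalue $\sigma_j\ge\rho$ and $h_j^\top w^*\ge\rho$.

Thus $|S|\le\rho^{-4}$, and $\chi$ is the condition number of $\Sigma_S$ up to constants. Each active group has one strong direction, and the remaining active features may be arbitrarily correlated with each other.

For independent active groups, the eigenvector condition only asks that each group carry signal. Indeed, if $w_j^{*\top}\Sigma_{jj}w_j^*\ge\rho$, one eigenvector contributes at least $\rho/m$, and (A2) holds with $\rho^3/m$ in place of $\rho$.

Write $\bar w=\sum_{j\in S}h_jh_j^\top w^*$ and $\tilde w=w^*-\bar w$. For lower bounds, the signal must use a weak direction.

**(A3)** $\|\tilde w\|\ge\rho$ and $\Sigma\tilde w=\tilde w/\chi$.

Constants $c,C>0$ depend only on $(D,m,\rho)$ and may change between occurrences. We take $J\ge3$ and work in the regime
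$$
C\log J\le n\le cJ,\qquad \max_j\|\omega_j(0)\|\le c,\qquad\|\omega(0)\|\le2. \tag{2}
$$
This includes $\omega(0)=0$. It also includes independent $\mathcal N(0,2/p)$ entries, with probability tending to one. "With high probability" means with probability at least $1-Ce^{-cn}$ over $X$, simultaneously for all initializations in (2).

## 3 Theoretical results

All proofs are in Appendix A.

### 3.1 Rescaled dynamics

A change of variables removes weight decay from (1).

**Lemma 1 (Rescaled flow).** *Let $\iota_j=1-\|\omega_j(0)\|^2$ and*
$$
T=e^{2\lambda t},\quad a_j=T^{1/D}\omega_j,\quad b_j=T^{1/D}\gamma_j,\quad v=Tw,\quad \zeta=\frac{r}{2\lambda T^{2-2/D}}.
$$
*With primes denoting derivatives in $T$,*
$$
b_j=\sqrt{\iota_j+\|a_j\|^2},\quad v_j=b_j^{D-1}a_j,\quad a_j'=b_j^{D-1}X_j^\top\zeta,\quad v_j'=M_jX_j^\top\zeta, \tag{3}
$$
*where $M_j=b_j^{2D-2}I+(D-1)b_j^{2D-4}a_ja_j^\top$.*

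### 3.2 Unshared gates

For $D\ge3$, define the increasing bijection $\phi$ of $[-1,1]$ by
$$
\phi(\theta)=\frac1Z\int_0^\theta(1-x^2)^{(D-4)/2}\,dx,\qquad Z=\int_0^1(1-x^2)^{(D-4)/2}\,dx<\infty.
$$

**Theorem 1 (Unshared gates select $\ell_1$ minimizers).** *Let $D\ge3$, let $X$ and $\lambda>0$ be arbitrary, and let all groups be singletons. Then $\hat w_\lambda$ minimizes the convex function*
$$
Q(w)=\sum_j\iota_j^{1-D/2}\big(|w_j|-\phi(\omega_j(0))\,w_j\big)
$$
*over $\{w:Xw=X\hat w_\lambda\}$. For $\omega(0)=0$, $Q$ is the $\ell_1$ norm.*

**Corollary 1 (No gain from depth).** *Suppose also that $\omega(0)=0$ and that $X$ has full row rank. Then $w^*$ is recovered if it is the unique minimum $\ell_1$ norm solution of $Xw=y$, and only if it is such a solution.*

For standard Gaussian designs, the phase transition is therefore that of Donoho and Tanner [12] at every depth.

### 3.3 Shared gates

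**Theorem 2 (Recovery).** *Let $D\ge3$ and assume (A1), (A2) and (2). If*
$$
n\ge C\,\frac{\chi}{J^{D-2}}\,\log^{D-1}J,
$$
*then with high probability $D$-Gating recovers $w^*$, and $\hat w_\lambda$ has group support exactly $S$ for all sufficiently small $\lambda$.*

**Theorem 3 (Failure).** *Let $D\ge3$ and assume (A1)–(A3) and (2). If $n\le c\chi/J^{D-2}$, then with high probability*
$$
\liminf_{\lambda\downarrow0}\|\hat w_\lambda-w^*\|\ge c.
$$

Exact minimization of the penalized objective behaves differently.

**Proposition 1 (Global minimizers).**

1. *Let $D\ge2$ and assume (A1)–(A3) and (2). If $n^{D-1}\le c\chi$, then with high probability, for every $\lambda>0$, every global minimizer of $\mathcal L_w$ is at distance at least $c$ from $w^*$.*
2. *For $D=2$ and any design, $\hat w_\lambda$ is a global minimizer of $\mathcal L_w$.*

Substituting into these three results gives a strict hierarchy.

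**Corollary 2 (Every gate helps).** *Let $D\ge3$ and assume (A1)–(A3) and (2), with $\chi=(J/\log J)^{D-2}$. If*
$$
C\log J\le n\le cJ/\log^{D-2}J,
$$
*then with high probability $D$-Gating recovers $w^*$, while $D'$-Gating fails for every $2\le D'<D$.*

### 3.4 Optimization dynamics

For a set $B$ of groups, let $K_B=\sum_{j\in B}X_jM_jX_j^\top$, and put $K=K_{[J]}$. A *slow path* is a solution of (3) on $[1,\infty)$ with
$$
Xv=Ty,\qquad K\zeta=y.
$$
Its penalty is
$$
\mathcal R(T)=T^{-2/D}\sum_j\Big(\|a_j\|^2+\tfrac{D-1}D\iota_j\Big).
$$

**Lemma 2 (Slow limit, cf. [10]).** *Suppose $\beta_1:=\lambda_{\min}(XX^\top)\min_j\iota_j^{D-1}>0$, and put $\ell=\|y-X\omega(0)\|/\beta_1$. Every sequence $\lambda\downarrow0$ has a subsequence along which, for all $T>1$, $a(T)$ converges to a slow path and $\mathcal L/\lambda\to\mathcal R(T)$. This path satisfies*
$$
\|a(1)\|^2\le\|\omega(0)\|^2+2\|y\|\ell,\qquad
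\min\{1,\|a_j(1)\|\}\le\|\omega_j(0)\|+2^{D/2}\|X_j\|\ell.
$$

The main work is to control these paths without a mirror potential. Define
$$
\beta=\frac{\operatorname{tr}\Sigma_N}n\asymp\frac Jn,\qquad T_1=(\beta\chi)^{D/(2D-2)},\qquad L(T)=\int_1^T\|\zeta\|.
$$

**Lemma 3 (Path estimates).** *Let $D\ge3$ and assume (A1), (A2) and (2). There are $L_*\ge c\sqrt{n/\log J}$ and $1\le T_0\le C\beta$ such that, with high probability, every path from Lemma 2 satisfies the following as long as $L(T)\le L_*$:*

1. $\|X_Nv_N\|\le C(\sqrt\beta+\beta L(T))$;
2. $b_j^D\ge cT$ *for all $j\in S$, if $T\ge T_0$;*
3. $L(T)\le C\big(1+\beta^{-1/2}\min\{T,T_1\}^{1/D}\big)$.

Intuitively, the inactive groups act together as a ridge kernel $\beta I$. An active group opens its gates using its strong direction. The shared gates then multiply the learning rate of its weak directions by $T^{2-2/D}$, so these directions overtake the ridge kernel at $T_1$.

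Learning the weak directions increases the penalty of the active groups. The total objective can still decrease because the inactive gates hold a decaying penalty of order $JT^{-2/D}$. This reserve runs out at $T\asymp J^{D/2}$, and $T_1\lesssim J^{D/2}$ is exactly the condition $n\gtrsim\chi/J^{D-2}$.

## 4 Examples

**Correlated pairs.** Take $J$ independent pairs of standardized features, with correlation $1-1/\chi$ within each pair. Let $w_j^*=(2,-1)$ on a fixed number of pairs. Then (A1)–(A3) hold with $h_j=(1,1)/\sqrt2$ and $\bar w_j=(1/2,1/2)$.

Now give each weight its own gates. For $n\le c\chi$, the interpolant $w^\circ$ of Appendix A.7 has $\|w^\circ\|_1\le2|S|$, whereas $\|w^*\|_1=3|S|$. Since $X(w^\circ-w^*)=0$, Theorem 1 and (2), or Proposition 1(2) for $D=2$, give
$$
\|\hat w_\lambda\|_1\le\tfrac54\|\hat w_\lambda+w^\circ-w^*\|_1.
$$
The triangle inequality yields $\|\hat w_\lambda-w^*\|_1\ge2|S|/9$ for every $\lambda$. This completes the table in Section 1.2.

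**Correlation across groups.** Take pairs of standardized features that are all independent, except that the second features of groups $1$ and $2$ have correlation $1-1/\chi$. Let $S=\{1,2\}$, $w_1^*=(1,1)$ and $w_2^*=(1,-1)$. Again (A1)–(A3) hold, now with $h_j=(1,0)$. Every group already has identity covariance, so the separation persists after whitening each group by its covariance.

## 5 Discussion

In these models, the gain of $D$-Gating over convex recovery requires both depth and shared gates. With both, each extra gate divides the effective condition number by $J$. Training can then reach the true signal even when other interpolants have a smaller induced penalty.

**Limitations and future work.** The results concern the limit of gradient flow on noiseless linear regression, and Theorems 2 and 3 take $\lambda\downarrow0$. They do not cover early stopping, large steps or minibatch noise. We have not optimized the dependence on sparsity and group size, and a factor $\log^{D-1}J$ remains between the bounds. The lower bounds apply to the estimators named here and do not assert computational hardness.

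## Appendix A: Missing proofs

### A.1 Proof of Lemma 1

By (1), $\gamma_j^2-\|\omega_j\|^2=\iota_je^{-4\lambda t/D}$, which is the imbalance law of [1]. Hence $b_j^2-\|a_j\|^2=\iota_j>0$, and $b_j$ stays positive. Moreover, $\dot a_j=T^{-1+2/D}b_j^{D-1}X_j^\top r$ and $\dot T=2\lambda T$, which gives $a_j'$. Differentiating $v_j=b_j^{D-1}a_j$ with $b_j'=a_j^\top a_j'/b_j$ gives $v_j'$. ∎

### A.2 Proof of Lemma 2

Let $z=Ty-Xv=2\lambda T^{3-2/D}\zeta$. Then $z'=y-K\zeta$ and $K\succeq\beta_1I$. As $z$ is a positive multiple of $\zeta$, we have $\|z\|'\le\|y\|-\beta_1\|\zeta\|$ almost everywhere. On any interval $[1,\bar T]$, this gives
$$
\int_1^T\|\zeta\|\le\ell+\frac{(T-1)\|y\|}{\beta_1},\qquad
\|z(T)\|\le\|z(1)\|e^{-\beta_1(T-1)/(2\lambda\bar T^3)}+\frac{2\lambda\bar T^3\|y\|}{\beta_1}. \tag{4}
$$
Also,
$$
\tfrac12(\|a\|^2)'=\langle Ty-z,\zeta\rangle\le T\|y\|\|\zeta\|. \tag{5}
$$
Thus, uniformly in small $\lambda$, $a$ is bounded on $[1,\bar T]$ and $\zeta$ is bounded on compact subsets of $(1,\infty)$.

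Pass to a subsequence along which $a$ converges locally uniformly on $(1,\infty)$ and $\zeta$ converges weakly in $L^2_{\rm loc}$. The limit satisfies (3) almost everywhere and $Xv=Ty$. Hence $K\zeta=y$, so the limit solves a smooth ODE and extends to $T=1$. By (4), $\|r\|^2/\lambda\to0$ for each $T>1$, so $\mathcal L/\lambda\to\mathcal R(T)$.

For the initial bounds, integrate (5), and use $\|a_j'\|\le2^{D/2}\|X_j\|\|\zeta\|$ while $\|a_j\|\le1$. Apply (4), let $\lambda\downarrow0$, and then let $T\downarrow1$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Let $\theta_j=a_j/b_j\in(-1,1)$. By (3),
$$
1-\theta_j^2=\iota_j/b_j^2,\qquad \theta_j'=\iota_jb_j^{D-4}X_j^\top\zeta.
$$
The bounded vector with entries
$$
\xi_j=\iota_j^{1-D/2}\big(\phi(\theta_j)-\phi(\omega_j(0))\big)
$$
therefore satisfies $\xi(1)=0$ and $\xi'=X^\top\zeta/Z$. So it stays in the row space of $X$.

If $\hat w_{\lambda,j}\ne0$, then $|v_j|=T|w_j|\to\infty$, and $\theta_j\to\operatorname{sign}\hat w_{\lambda,j}$. Any limit point of $\xi$ is thus a subgradient of $Q$ at $\hat w_\lambda$ that is orthogonal to $\ker X$. This proves Theorem 1.

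For the corollary, Lemma 2 gives $\mathcal L=O(\lambda)$ at $T=2$. Since $\mathcal L$ decreases, $X\hat w_\lambda\to y$. The map $y\mapsto\min\{\|w\|_1:Xw=y\}$ is a norm and hence continuous. So $\hat w_\lambda$ is bounded, and all its limit points are minimum $\ell_1$ norm solutions. ∎

### A.4 Concentration of the design

Let $P_B$ be the orthogonal projection onto the range of $X_B$.

**Lemma 4.** *Assume (A1) and (A2). For each $\delta\in(0,1/2)$ there is $c_\delta>0$, depending on $(\delta,m,\rho)$, with the following property. If $c_\delta^{-1}\log J\le n\le c_\delta J$ and $k=\lfloor c_\delta n/\log J\rfloor$, then with probability at least $1-4e^{-c_\delta n}$,*
$$
\|X_NX_N^\top-\beta I\|\le\delta\beta,\qquad (1-\delta)\Sigma_S\preceq X_S^\top X_S\preceq(1+\delta)\Sigma_S, \tag{6}
$$
$$
\|X_B\|^2\le2/\rho,\qquad\|P_BP_S\|\le\delta\qquad\text{for all }B\subset N\text{ with }|B|\le k. \tag{7}
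$$

*Proof.* For independent standard Gaussians $g_i$ and weights $\alpha_i\ge0$, [14, Lemma 1] gives
$$
\Big|\sum_i\alpha_i(g_i^2-1)\Big|\le2\|\alpha\|\sqrt t+2\|\alpha\|_\infty t
$$
with probability at least $1-2e^{-t}$. Apply this with $t=4n$ to $n\|X_N^\top x\|^2$, for $x$ in a $1/4$-net of the unit sphere with at most $9^n$ points. The weights are the eigenvalues of $\Sigma_N$, and the relative error is $O(\sqrt{n/J})$. This proves the first bound in (6).

The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [13, Theorem II.13]. Take $t=\delta\sqrt n/16$ and a union bound over the at most $(J+1)^k$ sets $U=S\cup B$. For small $c_\delta$, this gives
$$
(1-\delta/2)\Sigma_U\preceq X_U^\top X_U\preceq(1+\delta/2)\Sigma_U
$$
for all such $U$. The second bound in (6) and the first in (7) follow. Since $\Sigma_U=\operatorname{diag}(\Sigma_S,\Sigma_B)$, the cosine between vectors in the ranges of $X_S$ and $X_B$ is at most $(\delta/2)/(1-\delta/2)\le\delta$. ∎

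From now on we work on this event, with $\delta$ sufficiently small in terms of $(D,m,\rho)$. The constants in (2) are chosen after $\delta$. In particular, $\beta$ is as large as we need.

### A.5 Proof of Lemma 3

**Basic estimates.** We may assume $\|\omega_j(0)\|\le\delta/4$. Since $\|y\|\le C$, $\|X\|\le C\sqrt\beta$ and $\beta_1\ge\beta/2$, Lemma 2 applies with $\ell\le C/\sqrt\beta$. Thus
$$
\|a(1)\|\le3,\qquad \|a_j(1)\|\le\delta/2.
$$
For small $\delta$, we always have $M_j\succeq(1-\delta)I$, and $M_j\preceq(1+\delta)I$ whenever $\|a_j\|\le\delta$. In particular, $K_N\succeq(1-\delta)^2\beta I\succeq\beta I/2$.

Let $\mu=\min_{j\in S}b_j^{2D-2}$. From $K\zeta=y$,
$$
\tfrac\beta2\|\zeta\|^2+\mu\|X_S^\top\zeta\|^2\le\langle y,\zeta\rangle\le\|w^*\|\|X_S^\top\zeta\|.
$$
Hence, at all times and with constants independent of $\delta$,
$$
\|\zeta\|\le\frac C\beta,\qquad \|X_S^\top\zeta\|\le\frac C\mu,\qquad\|\zeta\|\le\frac C{\sqrt{\beta\mu}}. \tag{8}
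$$
Set $L_*=\delta\sqrt{\rho k}/6$, and consider times with $L(T)\le L_*$.

**Step 1: the inactive groups act as a ridge kernel.** Let $B=\{j\in N:\|a_j(T)\|>\delta\}$. Since $b_j^{D-1}\le2$ while $\|a_j\|\le\delta$, each $j\in B$ has $\int_1^T\|X_j^\top\zeta\|\ge\delta/4$. If $|B|\ge k$, summing over $k$ of its elements and using (7) gives
$$
k\delta/4\le\sqrt{2k/\rho}\,L(T),
$$
contradicting $L(T)\le L_*$. So $|B|<k$.

Put
$$
u=K_N\zeta=(X_Nv_N)'=X_S(w_S^*-v_S'),\qquad u_\perp=(I-P_B)u.
$$
By (7), $\|u_\perp\|^2\ge(1-\delta^2)\|u\|^2$. The groups in $B$ do not contribute to $u_\perp^\top K_Nu_\perp$, which is therefore at most $(1+\delta)^2\beta\|u_\perp\|^2$. By Cauchy–Schwarz,
$$
\langle u,\zeta\rangle=u^\top K_N^{-1}u\ge\frac{\langle u,u_\perp\rangle^2}{u_\perp^\top K_Nu_\perp}\ge\frac{1-\delta}{1+\delta}\,\frac{\|u\|^2}\beta.
$$
Together with $\beta\|\zeta\|\le(1-\delta)^{-2}\|u\|$, this yields
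$$
\|u-\beta\zeta\|^2\le\Big(1-2\tfrac{1-\delta}{1+\delta}+(1-\delta)^{-4}\Big)\|u\|^2\le9\delta\|u\|^2.
$$
For small $\delta$, we conclude that
$$
\|u\|\le\tfrac43\beta\|\zeta\|,\qquad\|u-\beta\zeta\|\le4\sqrt\delta\,\beta\|\zeta\|. \tag{9}
$$
Integrating the first bound proves part 1, since $\|X_Nv_N(1)\|\le C\sqrt\beta$. As $u$ lies in the range of $X_S$, the second bound gives $\|\zeta\|\le2\|P_S\zeta\|$. By (6) and (8),
$$
\|\zeta\|\le C\sqrt\chi\,\|X_S^\top\zeta\|\le C\sqrt\chi/\mu. \tag{10}
$$

**Step 2: the active gates open.** Fix $j\in S$, and identify $h_j$ with its nonzero block when convenient. Let $d=w_S^*-v_S'$, so that $u=X_Sd$. By (6),
$$
|h_j^\top X_j^\top u-\sigma_jh_j^\top d_j|\le\delta\sqrt{\sigma_j}\,\|\Sigma_S^{1/2}d\|\le C\delta\|u\|.
$$
Put $\hat\beta=\beta/\sigma_j\asymp\beta$. Using (8) and (9), with $C$ independent of $\delta$,
$$
h_j^\top\big(\hat\beta X_j^\top\zeta+v_j'\big)\ge h_j^\top w_j^*-C\sqrt\delta\ge\rho/2.
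$$
The left side has an integrating factor. Set
$$
g=b_j^{D-1},\qquad \psi=\sqrt{1+g^2/\hat\beta}\;h_j^\top a_j.
$$
Since $a_j'=gX_j^\top\zeta$ and $v_j=ga_j$,
$$
\psi'=\frac{g}{\hat\beta\sqrt{1+g^2/\hat\beta}}\;h_j^\top\big(\hat\beta X_j^\top\zeta+v_j'\big)\ge\frac c\beta\min\{g,\sqrt\beta\}.
$$
If $g\le\sqrt\beta$, then $1+|\psi|\le Cb_j$, because $b_j\ge1/2$. Hence, in all cases,
$$
1\le C\psi'\big(\beta(1+|\psi|)^{1-D}+\sqrt\beta\big).
$$
For $D\ge3$, the function $(1+|\psi|)^{1-D}$ is integrable over $\mathbb R$. Since $|\psi(1)|\le C$, integration gives
$$
T\le C\beta+C\sqrt\beta\,|\psi(T)|\le C\big(\beta+\sqrt\beta\,b_j+b_j^D\big)\le C_0(\beta+b_j^D).
$$
This proves part 2 with $T_0=2C_0\beta$.

**Step 3: the length bound.** By (8), times up to $T_0$ contribute at most $C$ to $L$. Afterwards $\mu\ge cT^{2-2/D}$, so (8) and (10) give
$$
\|\zeta\|\le C\min\big\{\beta^{-1/2}T^{-1+1/D},\ \sqrt\chi\,T^{-2+2/D}\big\}.
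$$
Integrate the first term up to $T_1$ and the second beyond it. The latter integral is at most $C\sqrt\chi\,T_1^{-1+2/D}=C\beta^{-1/2}T_1^{1/D}$. This proves part 3. ∎

### A.6 Proof of Theorem 2

**Convergence of the slow path.** As long as $L\le L_*$, Lemma 3 gives
$$
L^2\le C+C\Big(\frac{\chi\,n^{D-2}}{J^{D-2}}\Big)^{1/(D-1)}.
$$
Under the hypotheses, the right side is less than $L_*^2/2$. By continuity, $L$ never reaches $L_*$. Thus $\zeta$ is integrable and $X_Nv_N$ is bounded.

Since $\frac12(\|a_N\|^2)'=\langle X_Nv_N,\zeta\rangle$, the vector $a_N$ is bounded as well. Moreover, $X_S(Tw_S^*-v_S)=X_Nv_N$, and $X_S$ is injective. Therefore, as $T\to\infty$,
$$
v(T)/T\to w^*,\qquad\mathcal R(T)\to\mathcal R_w(w^*). \tag{11}
$$

**Passing to positive $\lambda$.** In the rest of this proof, $q=2/D<1$, and $C'$ may depend on $X$. If $Xd=0$, then $\|d_S\|\le C'\|d_N\|$. For small nonzero $d\in\ker X$, it follows that
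$$
\mathcal R_w(w^*+d)-\mathcal R_w(w^*)\ge\|d_N\|^q-C'\|d_N\|>0.
$$
Fix a small $\varepsilon>0$. By compactness, there is $\alpha>0$ such that $\mathcal L_w/\lambda\ge\mathcal R_w(w^*)+\alpha$ on the sphere $\|w-w^*\|=\varepsilon$, for all small $\lambda$.

Take a subsequence from Lemma 2 and a large fixed $T$. By (11), for small $\lambda$ the flow at time $T$ is inside this sphere, with $\mathcal L/\lambda<\mathcal R_w(w^*)+\alpha$. Since $\mathcal L\ge\mathcal L_w$ and $\mathcal L$ decreases, the flow never reaches the sphere afterwards. The original sequence and $\varepsilon$ were arbitrary, so $\hat w_\lambda\to w^*$.

**Exact support.** At the limit point, $\gamma_j=\|\omega_j\|$. For every nonzero group, stationarity in (1) gives
$$
X_j^\top r=\lambda q\|w_j\|^{q-2}w_j. \tag{12}
$$
Let $d=\hat w_\lambda-w^*$, so that $r=-Xd$ and $\|d_S\|\le C'(\|r\|+\|d_N\|)$. For small $\lambda$,
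$$
-\|r\|^2=\langle d,X^\top r\rangle\ge\lambda q\|d_N\|^q-C'\lambda\|d_S\|\ge-C'\lambda\|r\|.
$$
So $\|r\|\le C'\lambda$. By (12), the norms of the nonzero groups are then bounded below independently of $\lambda$. As $d\to0$, the support is exactly $S$. ∎

### A.7 Proof of Proposition 1

We have $\|w_j^*\|^2=\|\bar w_j\|^2+\|\tilde w_j\|^2\le\rho^{-2}$. The mean value theorem and (A3) give
$$
\mathcal R_w(w^*)\ge\mathcal R_w(\bar w)+\Delta,\qquad\Delta:=\rho^4/D.
$$
Since $\mathcal R_w(w^*)-\mathcal R_w(w)\le|S|\,\|w-w^*\|^{2/D}$ for every $w$,
$$
\mathcal R_w(w)\le\mathcal R_w(\bar w)+\Delta/2\quad\Longrightarrow\quad\|w-w^*\|\ge c. \tag{13}
$$

**Part 1.** By (6) and (A3), $\|X\tilde w\|\le C/\sqrt\chi$. The equation $X_Nf=X\tilde w$ thus has a solution with $\|f\|\le C/\sqrt{\beta\chi}$, and hence with $\|f\|_1\le C\sqrt{n/\chi}$. Replace $f$ by a minimum $\ell_1$ norm solution with at most $n$ nonzero entries, and extend it by zero on $S$. Then $w^\circ=\bar w+f$ satisfies $Xw^\circ=y$ and
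$$
\mathcal R_w(w^\circ)-\mathcal R_w(\bar w)\le n^{1-2/D}\|f\|_1^{2/D}\le C(n^{D-1}/\chi)^{1/D}\le\Delta/2.
$$
Every global minimizer has penalty at most $\mathcal R_w(w^\circ)$, so (13) applies.

**Part 2.** For $D=2$, (12) is the group lasso optimality condition on nonzero groups. It remains to show that $G=\lim_{t\to\infty}X_j^\top r$ has norm at most $\lambda$ for every $j$. Suppose not, and put $\theta=G^\top a_j/(\|G\|b_j)\in(-1,1)$. In the original time,
$$
\dot\theta=\|G\|(1-\theta^2)+o(1),\qquad \tfrac{d}{dt}\log b_j=\|G\|\theta+o(1).
$$
The first equation forces $\theta\to1$ or $\theta\to-1$. In the former case, $\gamma_j=e^{-\lambda t}b_j\to\infty$, contradicting convergence. In the latter, $b_j\to0$, contradicting $b_j^2\ge\iota_j$. ∎

### A.8 Proof of Theorem 3

We show that every path from Lemma 2 reaches
$$
\mathcal R(T)\le\mathcal R_w(\bar w)+\Delta/4
$$
at some $T>1$. Lemma 2, the monotonicity of $\mathcal L$ and (13) then prove the theorem.

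We will choose a small $\varepsilon\in(0,1)$ and then a large $A\ge1$, both depending only on $(D,m,\rho)$. Generic constants in this proof are independent of both. Set
$$
T_2=(A\beta)^{D/2},\qquad T_3=(AJ)^{D/2},\qquad\vartheta(T)=\frac{T^{1-1/D}}{\sqrt{\beta\chi}}.
$$
By (2), $\beta\le J$, so $T_2\le T_3$. With the constants in the hypotheses chosen after $A$,
$$
\vartheta(T_3)^2\le CA^{D-1}nJ^{D-2}/\chi\le1/A. \tag{14}
$$

Let $\Pi=\sum_{j\in S}h_jh_j^\top$, and define
$$
\tilde a=(I-\Pi)a,\qquad x=T^{-2/D}\|\tilde a\|^2,\qquad e=\Pi(Tw^*-v).
$$
Each $h_j$ is supported on a single group. So (3), $Xv=Ty$ and $\|X\tilde w\|\le C/\sqrt\chi$ give
$$
\tfrac12(\|\tilde a\|^2)'=\langle X(I-\Pi)v,\zeta\rangle
=\langle TX\tilde w+Xe,\zeta\rangle
\le\frac{CT}{\sqrt\chi}\|\zeta\|+\|e\|\|X_S^\top\zeta\|. \tag{15}
$$
The $h_j$ are eigenvectors with eigenvalues at least $\rho$, so (6) also gives
$$
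\|e\|\le C\|X_S(Tw_S^*-v_S)\|=C\|X_Nv_N\|. \tag{16}
$$

**Step 1: up to $T_2$.** For $T\le T_2$, Lemma 3 gives $L\le C\sqrt A$ as long as $L\le L_*$. If the constant in $n\ge C\log J$ is large enough, then $C\sqrt A<L_*$, and Lemma 3 applies on all of $[1,T_2]$.

On this interval, part 1 of the lemma and (16) give $\|e\|\le C\beta\sqrt A$. Part 2 and (8) give
$$
\int_1^{T_2}\|X_S^\top\zeta\|\le\frac{CT_0}\beta+C\int_{T_0}^\infty T^{-2+2/D}\,dT\le C.
$$
Integrating (15), we obtain
$$
\|\tilde a(T_2)\|^2\le9+CT_2\sqrt{A/\chi}+C\beta\sqrt A.
$$
Dividing by $T_2^{2/D}=A\beta$ and using (14),
$$
x(T_2)\le C\vartheta(T_2)+CA^{-1/2}\le CA^{-1/2}. \tag{17}
$$

**Step 2: from $T_2$ to $T_3$.** This step does not require $L\le L_*$. Inactive groups with $\|a_j\|\le1$ have $\|v_j\|\le C\|a_j\|$, and the others have $\|v_j\|\le C\|a_j\|^D$. Use $\|X_N\|\le C\sqrt\beta$ for the former and $\|X_j\|\le C$ for the latter. This gives
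$$
\|X_Nv_N\|\le C\big(\sqrt\beta\,\|\tilde a\|+\|\tilde a\|^D\big).
$$
For $T\ge T_2$ we have $\sqrt\beta\,T^{-1+1/D}\le A^{-1/2}$. So, while $x\le\varepsilon$, (16) yields
$$
\|e\|/T\le C\big(A^{-1/2}+\varepsilon^{D/2}\big). \tag{18}
$$
For small $\varepsilon$ and large $A$, this is at most $\rho/2$. Then $b_j^D\ge h_j^\top v_j\ge\rho T/2$ for every $j\in S$, so $\mu\ge cT^{2-2/D}$.

Substitute (8) into (15), and use (14) and (18). While $x\le\varepsilon$,
$$
Tx'\le-\tfrac2Dx+C\vartheta(T)+C\frac{\|e\|}T\le-\tfrac2Dx+C\big(A^{-1/2}+\varepsilon^{D/2}\big).
$$
Since $D/2>1$, the right side is negative at $x=\varepsilon$ when $\varepsilon$ is small and $A$ is large in terms of $\varepsilon$. By (17), we may also assume $x(T_2)<\varepsilon$. Thus $x\le\varepsilon$ and (18) hold up to $T_3$.

**Step 3: the penalty at $T_3$.** We have
$$
\|a\|^2=\|\tilde a\|^2+\sum_{j\in S}(h_j^\top a_j)^2,\qquad |h_j^\top a_j|^D\le|h_j^\top v_j|\le T\|\bar w_j\|+\|e\|.
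$$
Since $JT_3^{-2/D}=1/A$, it follows that
$$
\mathcal R(T_3)\le\frac1A+\varepsilon+\mathcal R_w(\bar w)+C\big(A^{-1/2}+\varepsilon^{D/2}\big)^{2/D}.
$$
For small $\varepsilon$ and large $A$, this is at most $\mathcal R_w(\bar w)+\Delta/4$, as required. ∎
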